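# A 4/3 Law for Forward-Backward Contractivity in Strongly Monotone Games With Full-Rank Inequality Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, up to absolute constants, the best worst-case contraction gap of the primal-dual forward-backward (FB) algorithm with constant stepsizes. The setting is generalized Nash equilibrium problems with a strongly monotone Lipschitz pseudogradient, full-row-rank coupling inequalities and no local constraints. Let $\kappa$ and $\chi\geq\kappa$ be the condition numbers of the pseudogradient and of the constraint matrix. We improve the known gap, of order at most $\chi^{-2}$, to order $\kappa^{-2/3}\chi^{-4/3}$. We then construct a quadratic game for which no stepsizes and no norm, Euclidean or not, give a better order. In contrast, suitably tuned FB iterates converge with a gap of order $(\kappa\chi)^{-1}$, which is also tight. Thus, for large $\chi/\kappa$, the algorithm can converge polynomially faster than it contracts in any norm.**

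***Index Terms*—Contractivity, generalized Nash equilibrium problems, linear convergence, lower bounds.**

## I. Introduction

Generalized Nash equilibrium problems (GNEPs) describe selfish agents who draw on common resources [1]. A standard way to solve them is to price the shared constraints, alternating gradient steps on the actions with projected steps on the prices. The resulting forward-backward (FB) algorithm [2], [3] is the game version of the Condat–Vũ method [4], [5].

Its speed can be measured in two ways. Linear convergence compares one run with the equilibrium. Contractivity compares any two runs at every step, and is valued because it is preserved under composition and yields robustness and tracking guarantees [6], [7].

For strongly monotone games with full-rank equality constraints, linear rates were obtained in [6]. Franci and Bianchi [8], building on Dirren et al. [7], proved that the FB algorithm is contractive under full-rank *inequality* constraints. Their contraction factor $\rho$ has $1/(1-\rho)$ at least quadratic in the condition number $\chi$ of the constraint matrix. The same dependence appears in [7]. It also appears, for well-conditioned objectives, in the convergence analysis of the Chambolle–Pock method by Wang and Xiao [9], who report that experiments are often faster.

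In optimization, accelerated algorithms converge with a linear dependence on $\chi$, for equality constraints [10] and more recently for inequalities [11]; see also [12]. These results concern other iterations, use an objective function, and do not assert contractivity. The oracle lower bounds in [10], [11] are also linear in $\chi$. This leaves open where the best contraction guarantee for the FB algorithm lies between $\chi$ and $\chi^2$.

*Contributions:* Under the assumptions of [8], with constant stepsizes and unrestricted dimension, we show that the exponent is $4/3$. Let $\kappa$ be the condition number of the pseudogradient and $\bar\chi=\max\{\kappa,\chi\}$.

- With suitable stepsizes, the FB map is contractive in an explicit weighted Euclidean norm, with $1/(1-\rho)=O(\kappa^{2/3}\bar\chi^{4/3})$.
- For all $\kappa,\chi$, there is one quadratic game on which this order cannot be improved by any stepsizes and any norm. This is our main result.
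- The best worst-case order for *convergence* of the same algorithm is $\kappa\bar\chi$. With equality constraints this order is attained by a contraction, so the loss is caused by the inequalities.

The upper bound uses a primal-dual cross term, as in Qu and Li [13], who noted that such terms conflict with projections. The lower bound shows that this conflict has a cost in every norm. It uses the standard link between norms and matrix products [14]. It also uses the fact that many nearly parallel projections can turn a vector at little loss, familiar from counterexamples on alternating projections [15]. The main work is to produce such a rotation with only the coordinatewise projection of the FB algorithm.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, and $\|z\|_H^2=z^\top Hz$. The spectral radius is $\operatorname{spr}$, the projection onto the nonnegative orthant is $\operatorname{proj}$, and $\mathbf 1$ is the all-ones vector. $\mathcal D$ is the set of diagonal matrices with entries in $[0,1]$. The imaginary unit is $\mathrm i$.

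## II. Problem Description

### A. Generalized Nash Equilibrium Problem

Each agent $i\in\{1,\dots,N\}$ solves
$$\min_{x_i\in\mathbb R^{n_i}}J_i(x_i,x_{-i})\quad\text{s.t.}\quad Ax\leq b,\tag{1}$$
where $x=\operatorname{col}(x_1,\dots,x_N)\in\mathbb R^n$ and $A\in\mathbb R^{m\times n}$. The pseudogradient is $F=\operatorname{col}(\nabla_{x_1}J_1,\dots,\nabla_{x_N}J_N)$. Fix constants $0<\mu\leq\ell$ and $0<\sigma\leq L$.

*Standing Assumption 1 (Convexity):* Each $J_i$ is continuous, and is convex and continuously differentiable in $x_i$. □

*Standing Assumption 2 (Strong monotonicity):* For all $x,x'$, we have $\langle F(x)-F(x'),x-x'\rangle\geq\mu\|x-x'\|^2$ and $\|F(x)-F(x')\|\leq\ell\|x-x'\|$. □

*Standing Assumption 3 (Full rank):* $\sigma^2I\preceq AA^\top\preceq L^2I$. □

Set $\kappa=\ell/\mu$, $\chi=L/\sigma$ and $\bar\chi=\max\{\kappa,\chi\}$. Exactly one pair $\omega^\star=(x^\star,\lambda^\star)$ satisfies
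$$F(x^\star)+A^\top\lambda^\star=0,\qquad 0\leq\lambda^\star\perp b-Ax^\star\geq0,$$
and $x^\star$ is the variational equilibrium of (1) [8].

### B. The FB Algorithm

For stepsizes $\alpha,\beta>0$, the iteration $\omega^{k+1}=\mathcal T(\omega^k)$ is
$$\begin{aligned}x^{k+1}&=x^k-\alpha\big(F(x^k)+A^\top\lambda^k\big),\\ \lambda^{k+1}&=\operatorname{proj}\big(\lambda^k+\beta(A(2x^{k+1}-x^k)-b)\big).\end{aligned}\tag{2}$$
Its only fixed point is $\omega^\star$. To a game and a pair of stepsizes we attach two numbers.

- The *contraction factor* $\rho_{\rm c}$ is the infimum, over all norms on $\mathbb R^{n+m}$, of the Lipschitz constant of $\mathcal T$.
- The *convergence factor* $\rho_{\rm r}$ is the infimum of those $\rho>0$ for which some $C$ gives $\|\omega^k-\omega^\star\|\leq C\rho^k\|\omega^0-\omega^\star\|$ for all $\omega^0$ and $k$.

Since all norms are equivalent, $\rho_{\rm r}\leq\rho_{\rm c}$. The next statement collects our results; its three parts are proved in Sections III–V.

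**Theorem 1:** There is an absolute constant $C_0$ such that the following hold for all $\mu,\ell,\sigma,L$, for games satisfying Standing Assumptions 1–3.

(i) For some stepsizes depending only on $\mu,\ell,\sigma,L$, every game has
$$1-\rho_{\rm c}\geq\frac{1}{64\,\kappa^{2/3}\bar\chi^{4/3}}.$$

(ii) There is a quadratic game such that, for all $\alpha,\beta>0$,
$$1-\rho_{\rm c}\leq\frac{C_0}{\kappa^{2/3}\bar\chi^{4/3}},\qquad 1-\rho_{\rm r}\leq\frac4{\kappa\bar\chi}.$$

(iii) For some stepsizes depending only on $\mu,\ell,\sigma,L$, every game has
$$1-\rho_{\rm r}\geq\frac1{400\,\kappa\bar\chi}.$$

*Remark 1:* Let $\sigma$ and $L$ be the extreme singular values of $A$. The factor in [8, Th. 2] is $\rho=\sqrt{1-\gamma}$, where $\gamma\leq\min\{2\mu/\zeta,\sigma^2/\zeta^2\}$ for some $\zeta\geq\max\{1/\alpha,L\}$, and $\alpha<2\mu/\ell^2$. Hence $1-\rho\leq4/\bar\chi^2$ for all stepsizes allowed there. □

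We mostly work in the normalized coordinates $z=(u,v)=(x/\sqrt\alpha,\lambda/\sqrt\beta)$. Put
$$K=\sqrt{\alpha\beta}\,A,\qquad a=\alpha\mu,\qquad s=\sqrt{\alpha\beta}\,\sigma,\qquad Q=\alpha\beta L^2=s^2\chi^2.$$
Then (2) becomes
$$u^+=u-G(u)-K^\top v,\qquad v^+=\operatorname{proj}\big(v+K(2u^+-u)-\sqrt\beta\,b\big),\tag{3}$$
where $G(u)=\sqrt\alpha F(\sqrt\alpha u)$ is $a$-strongly monotone and $a\kappa$-Lipschitz. The usual preconditioner and its normalized form are
$$\Phi=\begin{bmatrix}I/\alpha&-A^\top\\-A&I/\beta\end{bmatrix},\qquad H=\begin{bmatrix}I&-K^\top\\-K&I\end{bmatrix},$$
so that $\|\omega\|_\Phi^2=\|z\|_H^2$.

## III. Contractivity Analysis

In this section we assume
$$a\kappa^2\leq\tfrac14,\qquad Q\leq\tfrac14,\tag{4}$$
which gives $\frac12I\preceq H\preceq\frac32I$.

Let $z=(u,v)$ now denote the difference of two points, $z^+$ the difference of their images, and $(p,d)=z^+-z$. By (3),
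$$p=-g-K^\top v,\qquad d=K(2u^+-u)-r.\tag{5}$$
Here $g$ is the difference of the values of $G$, so $\langle g,u\rangle\geq a\|u\|^2$ and $\|g\|\leq a\kappa\|u\|$. The vector $r$ is the difference of the projection residuals, so $\langle r,v^+\rangle\geq0$ by firm nonexpansiveness.

**Lemma 1 (Dissipation):** Under (4),
$$\|z^+\|_H^2\leq\|z\|_H^2-a\|u\|^2-\tfrac14\|p\|^2-\tfrac12\|d\|^2.$$

*Proof:* By (5), $H(z^+-z)=(-g-K^\top v^+,\,Ku^+-r)$. Therefore
$$\begin{aligned}\|z^+\|_H^2-\|z\|_H^2&=-2\langle g,u+p\rangle-2\langle r,v^+\rangle-\|z^+-z\|_H^2\\&\leq-2a\|u\|^2+4\|g\|^2+\tfrac14\|p\|^2-\tfrac12\big(\|p\|^2+\|d\|^2\big).\end{aligned}$$
Finally, $4\|g\|^2\leq a\|u\|^2$ by (4). ■

We spend the term $\|d\|^2$ on a cross term built from the pseudoinverse $A^\dagger=A^\top(AA^\top)^{-1}$.

**Theorem 2 (Improved contractivity):** Assume (4), and let
$$t=\frac14\min\Big\{a,\ \frac{s^2}{a\kappa^2},\ s\sqrt a\Big\},\qquad\Psi=\Phi+\frac t{\alpha\beta}\begin{bmatrix}0&A^\dagger\\(A^\dagger)^\top&0\end{bmatrix}.\tag{6}$$
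Then $\Psi\succ0$, and $\mathcal T$ is $(1-t/4)$-contractive in $\|\cdot\|_\Psi$.

*Proof:* Let $B=(KK^\top)^{-1}K$, so that $BK^\top=I$ and $\|B\|\leq1/s$. In normalized coordinates, the squared $\Psi$-norm is
$$V(z)=\|z\|_H^2+2t\langle Bu,v\rangle.$$
Since $t/s\leq1/8$, we have $\frac38\|z\|^2\leq V(z)\leq2\|z\|^2$. By (5),
$$\langle Bu^+,v^+\rangle-\langle Bu,v\rangle=-\|v\|^2-\langle Bg,v\rangle+\langle Bu^+,d\rangle.$$
Young's inequality and (6) give
$$2t|\langle Bg,v\rangle|\leq t\|v\|^2+\frac{ta^2\kappa^2}{s^2}\|u\|^2\leq t\|v\|^2+\frac a4\|u\|^2,\tag{7}$$
$$2t\langle Bu^+,d\rangle\leq\frac12\|d\|^2+\frac{2t^2}{s^2}\|u+p\|^2\leq\frac12\|d\|^2+\frac a4\big(\|u\|^2+\|p\|^2\big).\tag{8}$$
Together with Lemma 1, this yields
$$V(z^+)-V(z)\leq-\tfrac a2\|u\|^2-t\|v\|^2\leq-\tfrac t2V(z).$$
The claim follows from $\sqrt{1-t/2}\leq1-t/4$. ■

Choose $Q=\frac14$ and $a=\frac14\kappa^{-4/3}\bar\chi^{-2/3}$. Then (4) holds, $s\geq1/(2\bar\chi)$, and $t\geq\frac1{16}\kappa^{-2/3}\bar\chi^{-4/3}$. This proves Theorem 1(i).

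*Remark 2 (Equality constraints):* If the projection is removed from (2), Theorem 2 holds with $t=\frac18\min\{a,s^2/(a\kappa^2)\}$. Indeed, $t/s\leq1/8$ still holds, and (7) holds with $a/8$ in place of $a/4$. Moreover, $d=K(u+2p)$ and $\|B^\top K\|=1$, so (8) can be replaced by
$$2t\langle Bu^+,d\rangle\leq t\big(5\|u\|^2+7\|p\|^2\big)\leq\tfrac{5a}8\|u\|^2+\tfrac14\|p\|^2.$$
Hence $V(z^+)-V(z)\leq-\frac a4\|u\|^2-t\|v\|^2\leq-\frac t2V(z)$. Taking $Q=\frac14$ and $a=1/(4\kappa\bar\chi)$ gives $1-\rho_{\rm c}\geq1/(128\kappa\bar\chi)$. □

## IV. Lower Bound in Every Norm

The stepsizes are now arbitrary. Given matrices $M$ and $A$, consider the game with scalar actions, $b=0$, and costs
$$J_i(x)=\tfrac12M_{ii}x_i^2+x_i\Big(\sum_{j\neq i}M_{ij}x_j-(A^\top\mathbf 1)_i\Big).\tag{9}$$
Its pseudogradient is $F(x)=Mx-A^\top\mathbf 1$. All pairs $(M,A)$ used below satisfy the Standing Assumptions, and then $\omega^\star=(0,\mathbf 1)$.

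### A. Reduction to Matrix Products

For $D\in\mathcal D$, let $T_D$ be the linear map
$$x^+=x-\alpha(Mx+A^\top\lambda),\qquad\lambda^+=D\big(\lambda+\beta A(2x^+-x)\big).$$

**Lemma 2:** The game (9) has $\rho_{\rm r}\geq\operatorname{spr}(T_I)$. If $\alpha\ell<1/2$, then for all $D_1,\dots,D_k\in\mathcal D$,
$$\rho_{\rm c}\geq\operatorname{spr}(T_{D_k}\cdots T_{D_1})^{1/k}.$$

*Proof:* Since $\lambda^\star>0$, each $\mathcal T^k$ is affine near $\omega^\star$, with linear part $T_I^k$. Any $C,\rho$ as in the definition of $\rho_{\rm r}$ thus satisfy $\|T_I^k\|\leq C\rho^k$, which gives the first claim.

For fixed $\lambda>0$, the argument of the projection in (2) is affine in $x$, with linear part $\beta A(I-2\alpha M)$. This matrix is surjective if $\alpha\ell<1/2$, so every strict sign pattern occurs. Hence every $T_D$ with $D$ a zero-one diagonal matrix is a Jacobian of $\mathcal T$.

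In any norm, the Lipschitz constant of $\mathcal T$ bounds the operator norms of these Jacobians. Since $T_D$ is affine in $D$, the bound extends to all of $\mathcal D$ by convexity. Submultiplicativity completes the proof. ■

The proof uses only points with positive multipliers, so restricting $\mathcal T$ to $\lambda\geq0$ would not avoid the bound.

### B. Restrictions on the Stepsizes

A game with five agents rules out most stepsizes. Let
$$R=\begin{bmatrix}\mu&\sqrt{\ell^2-\mu^2}\\-\sqrt{\ell^2-\mu^2}&\mu\end{bmatrix},\quad M_0=\operatorname{diag}(R,R,\mu),\quad A_0x=(\sigma x_3,Lx_5).$$

**Lemma 3:** For the pair $(M_0,A_0)$, let $\gamma=1-\operatorname{spr}(T_I)$. If $\gamma>0$, then
$$a<\frac2{\kappa^2},\qquad Q<\frac43,\qquad\gamma\leq\min\Big\{a,\frac{8s^2}{a\kappa^2}\Big\}.$$

*Proof:* The map $T_I$ splits into three blocks.

On $(x_1,x_2)$, the eigenvalues have squared modulus $1-2a+a^2\kappa^2\geq(1-a)^2$. Thus $a<2/\kappa^2$ and $\gamma\leq a$.

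On $(x_5,\lambda_2)$, the characteristic polynomial is $(\zeta-1)(\zeta-1+a)+Q(2\zeta-1)$. Its value $4-2a-3Q$ at $\zeta=-1$ must be positive. This gives the known threshold $Q<4/3$; cf. [16].

On $(x_3,x_4,\lambda_1)$, eliminating the primal variables shows that $1-\delta$, with $0<\delta<a$, is an eigenvalue whenever
$$\delta=\frac{s^2(1-2\delta)(a-\delta)}{(a-\delta)^2+a^2(\kappa^2-1)}.$$
Let $\delta_0=4s^2/(a\kappa^2)$. If $\delta_0>a/2$, then $\gamma\leq a<2\delta_0$. Otherwise, the denominator is at least $a^2\kappa^2/4$ on $[0,\delta_0]$. The right-hand side is then positive at $0$ and at most $\delta_0$ at $\delta_0$. So there is a solution in $(0,\delta_0]$, and $\gamma\leq\delta_0$. ■

### C. A Slowly Decaying Wave

Let $\epsilon=\kappa^{-1/3}\chi^{-2/3}$. Our target is $1-\rho_{\rm c}=O(\epsilon^2)$. By Lemma 3, it remains to treat the set
$$\mathcal S=\Big\{(\alpha,\beta):\ Q\leq\tfrac43,\quad a\geq\Gamma\epsilon^2,\quad\frac{s^2}{a\kappa^2}\geq\Gamma\epsilon^2\Big\}$$
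for a large constant $\Gamma$. Since $s^2=Q\kappa\epsilon^3$, on $\mathcal S$ we have
$$a\kappa\leq Q\epsilon/\Gamma,\qquad\kappa\epsilon\leq Q/\Gamma^2.\tag{10}$$

The intuition is as follows. Place the constraints on a ring, and let $A$ be small only on the plane of the lowest frequency. A short arc of clipped multipliers, moving along the ring, turns the price difference by an angle $\theta$ per step. The effect of the prices on the actions then largely averages out. Turning loses about $\theta^2$ per step, and primal damping loses about $as^2/\theta^2$. The two balance at $s\sqrt a$, the third term in (6). The next result gives an exact construction.

**Proposition 1:** There is an absolute constant $\Gamma\geq3$ with the following property. For each $(\alpha,\beta)\in\mathcal S$, there are an integer $m$, a symmetric $A\in\mathbb R^{m\times m}$ with $\sigma I\preceq A\preceq LI$, and $D_1,\dots,D_m\in\mathcal D$ such that, for $M=\mu I$, the product $T_{D_m}\cdots T_{D_1}$ has the eigenvalue $-(1-3\epsilon^2)^m$.

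*Proof:* Constants in $O(\cdot)$ are absolute. The symbols $o(\cdot)$ and $\sim$ refer to $\Gamma\to\infty$, uniformly in all other parameters and indices. We take $\Gamma$ large enough for the finitely many estimates below.

*Step 1: Scales.* Set
$$\rho=1-3\epsilon^2,\quad m=\Big\lceil\frac\pi{Q\epsilon}\Big\rceil,\quad\theta=\frac\pi m,\quad W=\Big\lceil\Big(\frac{12}{Q\theta}\Big)^{1/3}\Big\rceil,\quad\tau=\Big\lceil\frac{24}Q\Big\rceil.$$
By (10), $\epsilon=o(Q)$. Hence $\theta\sim Q\epsilon$, $\theta\leq\frac43\epsilon$, $W\to\infty$ and $Q\theta W^3\sim12$. From (10) and $s^2=Q\kappa\epsilon^3$,
$$a=o(\theta),\qquad s=o(\theta),\qquad1-\rho=o(\theta),\qquad as^2=o(\theta^2\epsilon^2).\tag{11}$$
Since $(QW)^3\sim12Q/\epsilon\to\infty$, we also have
$$\tau=o(W),\qquad\theta W^2=o(1),\qquad\theta\tau=O(\epsilon).\tag{12}$$

*Step 2: The ring.* Let $\mathcal Y$ be the space of real sequences $(y_j)_{j\in\mathbb Z}$ with $y_{j+m}=-\rho^my_j$. Fix a set $\mathcal I$ of $m$ consecutive integers containing $[-2W,2W]\cap\mathbb Z$. We identify $\mathcal Y$ with Euclidean $\mathbb R^m$ through the coordinates $\rho^{-j}y_j$, $j\in\mathcal I$. The shift $(Zy)_j=y_{j+1}$ satisfies $Z^m=-\rho^mI$, and $Z/\rho$ is orthogonal.

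Let $\zeta=\rho e^{\mathrm i\theta}$. For $C\in\mathbb C$, define $[C]\in\mathcal Y$ by $[C]_j=\operatorname{Im}(C\zeta^j)$. These sequences form a plane, and $Z[C]=[\zeta C]$. The orthogonal projector $P$ onto this plane therefore commutes with $Z$. The vectors $[1]$ and $[\mathrm i]$ are orthogonal with squared norm $m/2$, so for $h\in\mathcal Y$,
$$Ph=[\hat h],\qquad\hat h=\frac{2\theta}\pi\sum_{j\in\mathcal I}\rho^{-j}h_j(\sin j\theta+\mathrm i\cos j\theta).\tag{13}$$
For $q\in[Q/6,Q/4]$, to be chosen in Step 5, let
$$K=sP+\sqrt q\,(I-P),\qquad A=K/\sqrt{\alpha\beta}.$$
Since $s^2=o(Q)$, we have $\sigma I\preceq A\preceq LI$.

*Step 3: The profile.* Let $c=[1]$, that is, $c_j=\rho^j\sin j\theta$, and let $E=W+1+\tau$. Define $h\in\mathcal Y$ on $\mathcal I$ by
$$\begin{aligned}h_j&=0&&\text{for }j\leq-W\text{ and }j\geq E+\tau,\\h_{j+1}&=(1-a)h_j+c_j&&\text{for }-W\leq j<E,\\h_j&=h_E(E+\tau-j)^2/\tau^2&&\text{for }E\leq j\leq E+\tau.\end{aligned}$$
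For $|j|\leq3W$, (11) gives $c_j=\theta j(1+O(\theta W))$ and $(1-a)^{|j|}=1+O(\theta W)$. Summing the recursion and using $\theta^2W^3=o(\theta W)$, we get
$$h_j=\tfrac\theta2(j+W)(j-W-1)+o(\theta W),\qquad-W\leq j\leq E.$$
Consequently,
$$h_{E-1}\leq h_E\sim\theta W\tau,\qquad\max_{j\in\mathcal I}|h_j|=O(\theta W^2),\qquad\sum_{j\in\mathcal I}h_j\sim-\tfrac23\theta W^3.\tag{14}$$
Also, $c_j\sim\theta W$ for $E-1\leq j\leq E+\tau$. Now put
$$v=c-(Z-1+a)h,\qquad f=(Z-1)(Z-1+a)h+q(2Z-1)h.$$
We claim that
$$c_jv_j\geq0\quad\text{and}\quad f_jv_{j+1}\geq0\qquad\text{for all }j.\tag{15}$$
It suffices to check $j\in\mathcal I$. For $-W\leq j<E$, we have $v_j=0$. For $E\leq j\leq E+\tau$, we have $v_j\geq c_j-ah_E>0$, because $a\tau=o(1)$. Elsewhere $v_j=c_j$. This proves the first inequality.

Next, $f_j=0$ unless $-W-1\leq j<E+\tau$, and $v_{j+1}=0$ for $-W-1\leq j\leq E-2$. It remains to show $f_j\geq0$ for $E-1\leq j<E+\tau$. Since $q\tau\geq4$ and $h_{E+1}\geq(1-2/\tau)h_E$,
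$$\begin{aligned}f_{E-1}&=h_{E+1}-(1-a)h_E-c_{E-1}+q(2h_E-h_{E-1})\\&\geq2h_E/\tau-c_{E-1}\sim\theta W>0.\end{aligned}$$
For $j=E+\tau-k$ with $2\leq k\leq\tau$, the bounds $a\leq q\leq1/3$ give
$$\frac{\tau^2f_j}{h_E}=2-(a+2q)(2k-1)+qk^2\geq2+q(k^2-6k+3)\geq2-6q\geq0.$$
For $k=1$, the left-hand side equals $1-a-q>0$. This proves (15).

*Step 4: The dynamics.* Let $y=h-[(\zeta-1+a)^{-1}]$ and $u=Ky$. Then $(Z-1+a)y=-v$, so
$$Zu=(1-a)u-Kv.\tag{16}$$
Thus the primal update acts on $(u,v)$ as the shift. For the dual update, define
$$w=v+K(2Zu-u),\qquad r=w-Zv.$$
Using $K^2=qI-(q-s^2)P$, we find
$$r=(Z-1)(Z-1+a)y+K^2(2Z-1)y=f+[\zeta\eta],\tag{17}$$
where
$$\eta=\zeta^{-1}-1-(2-\zeta^{-1})\xi,\qquad\xi=\frac{s^2}{\zeta-1+a}+(q-s^2)\hat h.$$

*Step 5: Making $\eta$ real and positive.* The profile $h$ does not depend on $q$. By (12)–(14),
$$\operatorname{Im}\hat h\sim-\frac4{3\pi}\theta^2W^3\sim-\frac{16\,\theta}{\pi Q},\qquad|\operatorname{Re}\hat h|=O(\theta^3W^4)=o(\theta/Q).$$
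Since $|\zeta-1+a|\geq\rho\sin\theta$, the first term of $\xi$ is $o(\theta)$ by (11). Hence $\operatorname{Re}\xi=o(\theta)$, and
$$\operatorname{Im}\xi=-\theta\Big(\frac{16q}{\pi Q}+o(1)\Big),\qquad\operatorname{Im}\eta=\theta\Big(\frac{16q}{\pi Q}-1+o(1)\Big).$$
So $\operatorname{Im}\eta$ is negative at $q=Q/6$ and positive at $q=Q/4$. By continuity, we can fix $q$ with $\operatorname{Im}\eta=0$. For this $q$, $\operatorname{Im}\xi\sim-\theta$.

To find the sign of $\eta$, we need a finer upper bound on $\operatorname{Re}\xi$. First, by (11),
$$\operatorname{Re}\frac{s^2}{\zeta-1+a}\leq\frac{as^2}{(\rho\sin\theta)^2}=o(\epsilon^2).$$
Second, $\operatorname{Re}\hat h=\frac{2\theta}\pi\sum_{j\in\mathcal I}\rho^{-2j}h_jc_j$. Write $\tilde h_j=\rho^{-j}h_j$. For $-W\leq j<E$, the recursion defining $h$ gives
$$\rho^{-2j}h_jc_j=\tilde h_j\big(\rho\tilde h_{j+1}-(1-a)\tilde h_j\big)\leq\tfrac12\big(\tilde h_{j+1}^2-\tilde h_j^2\big)+a\tilde h_j^2.$$
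By telescoping and (14), these terms sum to at most $O(\theta^2W^2\tau^2+a\theta^2W^5)$. The terms with $j\geq E$ contribute $O(\theta^2W^2\tau^2)$. Using $Q\theta W^3=O(1)$, (11) and (12), we obtain
$$(q-s^2)\operatorname{Re}\hat h\leq O\Big(\frac{\theta^2\tau^2}W+\theta^2aW^2\Big)=o(\epsilon^2).$$
Thus $\operatorname{Re}\xi\leq o(\epsilon^2)$. Recalling that $\theta\leq\frac43\epsilon$, we conclude that
$$\begin{aligned}\eta&=\frac{\cos\theta}\rho-1-\Big(2-\frac{\cos\theta}\rho\Big)\operatorname{Re}\xi+\frac{\sin\theta}\rho\operatorname{Im}\xi\\&\geq3\epsilon^2-\tfrac32\theta^2-o(\epsilon^2)\geq\big(\tfrac13-o(1)\big)\epsilon^2>0.\end{aligned}$$

*Step 6: The product.* Now (17) reads $r_j=f_j+\eta c_{j+1}$, so $r_jv_{j+1}\geq0$ by (15). Since $w_j=v_{j+1}+r_j$, there is an $m$-periodic sequence $\delta_j\in[0,1]$ with $v_{j+1}=\delta_jw_j$.

Let $D_{k+1}=\operatorname{diag}\big((\delta_{j+k})_{j\in\mathcal I}\big)$. By (16), and because $Z$ commutes with $K$, the map $T_{D_{k+1}}$ sends $(Z^ku,Z^kv)$ to $(Z^{k+1}u,Z^{k+1}v)$ in normalized coordinates. After $m$ steps, the nonzero vector $(u,v)$ has been multiplied by $-\rho^m$. ■

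### D. One Game for All Stepsizes

**Theorem 3 (Lower bound):** Let $\Gamma$ be as in Proposition 1. For all $\mu,\ell,\sigma,L$, there is a game (9) satisfying the Standing Assumptions such that, for all $\alpha,\beta>0$,
$$1-\rho_{\rm c}\leq\min\Big\{\frac2{\kappa^2},\frac{8\Gamma}{\kappa^{2/3}\chi^{4/3}}\Big\},\qquad1-\rho_{\rm r}\leq\min\Big\{\frac2{\kappa^2},\frac4{\kappa\chi}\Big\}.$$
In particular, Theorem 1(ii) holds with $C_0=8\Gamma$.

*Proof:* By its definition and (10), $\mathcal S$ is a compact, possibly empty, subset of $(0,\infty)^2$. For each of its points, take the matrices given by Proposition 1. With these matrices held fixed, the inequality
$$\operatorname{spr}(T_{D_m}\cdots T_{D_1})^{1/m}>1-4\epsilon^2$$
persists for nearby stepsizes, by continuity of the spectral radius. Finitely many such neighborhoods cover $\mathcal S$.

Let $(M,A)$ be the direct sum of the corresponding pairs and of $(M_0,A_0)$. The resulting game satisfies the Standing Assumptions. Each $T_D$ is a direct sum too, so the spectral radius of any product is at least that of its restriction to one summand.

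Fix $\alpha,\beta>0$, and let $\gamma$ be as in Lemma 3. By Lemma 2,
$$1-\rho_{\rm c}\leq1-\rho_{\rm r}\leq\gamma,$$
so we may assume $\gamma>0$. Lemma 3 gives $\gamma<2/\kappa^2$ and $Q<4/3$. The geometric mean of its two bounds on $\gamma$ gives $\gamma\leq\sqrt8\,s/\kappa\leq4/(\kappa\chi)$.

If $(\alpha,\beta)\notin\mathcal S$, Lemma 3 also gives $\gamma\leq8\Gamma\epsilon^2$. If $(\alpha,\beta)\in\mathcal S$, then $\alpha\ell=a\kappa<1/2$ by (10), and Lemma 2 gives $1-\rho_{\rm c}\leq4\epsilon^2$. ■

*Remark 3 (Chambolle–Pock):* For $\ell=\mu$, this game amounts to minimizing $\frac\mu2\|x\|^2-\mathbf 1^\top Ax$ subject to $Ax\leq0$. The Chambolle–Pock method, with unit extrapolation and primal stepsize $\alpha'$, then coincides with (2) for $\alpha=\alpha'/(1+\alpha'\mu)$. So the bound $1-\rho_{\rm c}\leq8\Gamma\chi^{-4/3}$ also applies to that method, in the full-rank setting of [7]. □

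*Remark 4 (Time-varying capacities):* The slow wave is the difference of two actual runs of (2) if $b$ varies with $k$. Consider the game of Proposition 1. At step $k$, let $w$ be the difference of the two arguments of the projection, and let $D_{k+1}=\operatorname{diag}(\delta_j')$. Choose $b^k$ so that the argument of the reference run has $j$-th entry $-(1-\delta_j')w_j$ if $w_j\geq0$, and $-\delta_j'w_j$ otherwise. The projected difference is then $D_{k+1}w$.

These arguments are bounded and $0<a<1$, so the reference run and $(b^k)$ are bounded. Thus two runs facing the same bounded capacities can approach each other at exactly the rate $1-3\epsilon^2$. □

## V. Convergence Beyond Contractivity

Along a single run with fixed data, any iterate can be tested in the projection inequality of any other. This information is absent from (5), and it removes the term $s\sqrt a$ from the rate. Let
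$$\Lambda=\frac1a+\frac{a\kappa^2}{s^2}=\frac1{\alpha\mu}+\frac{\ell^2}{\beta\mu\sigma^2}.$$

**Lemma 4:** Under (4), the residuals $e_k=\|\omega^{k+1}-\omega^k\|_\Phi^2$ of any run satisfy $\sum_{k\geq0}e_k\leq40\Lambda e_0$.

*Proof:* Let $(u^k,v^k)$ follow (3), and put
$$p_k=u^{k+1}-u^k,\quad d_k=v^{k+1}-v^k,\quad S_u^2=\sum_{k\geq0}\|p_k\|^2,\quad S_v^2=\sum_{k\geq0}\|d_k\|^2.$$
Both sums are finite by Theorem 2. Lemma 1, applied to consecutive iterates, gives $e_{k+1}\leq e_k-a\|p_k\|^2$. Hence
$$S_u^2\leq e_0/a,\qquad\|d_k\|^2\leq2e_0.\tag{18}$$

To bound $S_v$, use windows of length $\nu=\lceil1/(a\kappa)\rceil$, so that $1\leq a\kappa\nu\leq5/4$. For $1\leq i\leq\nu$, let $y_{k,i}=K^\top(v^{k+\nu+1}-v^{k+i})$. Since $K^\top v^k=-p_k-G(u^k)$,
$$\|y_{k,i}\|\leq\|p_{k+\nu+1}\|+\|p_{k+i}\|+a\kappa\sum_{j=1}^\nu\|p_{k+j}\|.$$
By Minkowski's inequality, $\big(\sum_k\|y_{k,i}\|^2\big)^{1/2}\leq\frac{13}4S_u$.

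With $\bar u^k=2u^{k+1}-u^k$, the projection in (3) satisfies
$$\langle K\bar u^k-\sqrt\beta\,b-d_k,\ v-v^{k+1}\rangle\leq0\qquad\text{for all }v\geq0.$$
Use this at step $k$ with $v=v^{k+\nu+1}$, and at step $k+j$ with $v=v^{k+j}$ for $j=1,\dots,\nu$. On adding these inequalities, $b$ cancels:
$$\begin{aligned}\sum_{j=1}^\nu\|d_{k+j}\|^2&\leq\sum_{j=1}^\nu\langle\bar u^{k+j}-\bar u^k,K^\top d_{k+j}\rangle+\langle d_k,v^{k+\nu+1}-v^{k+1}\rangle\\&\leq\sum_{i=1}^\nu\langle2p_{k+i}-p_{k+i-1},y_{k,i}\rangle+\frac1s\|d_k\|\,\|y_{k,1}\|.\end{aligned}$$
The second line uses $\bar u^{k+j}-\bar u^k=\sum_{i=1}^j(2p_{k+i}-p_{k+i-1})$ and $KK^\top\succeq s^2I$.

Sum over $k\geq0$, divide by $\nu$, and use (18) and the Cauchy–Schwarz inequality:
$$S_v^2-2\nu e_0\leq\frac{39}4S_u^2+\frac{13}4\,\frac{a\kappa}s\,S_uS_v.$$
Young's inequality then gives $S_v^2\leq4\nu e_0+(20+11a^2\kappa^2/s^2)S_u^2$. Since $4\nu\leq5/a$, we conclude that
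$$\sum_{k\geq0}e_k\leq\frac32(S_u^2+S_v^2)\leq\frac32\Big(\frac{26}a+\frac{11a\kappa^2}{s^2}\Big)e_0\leq40\Lambda e_0.\qquad■$$

**Theorem 4 (Linear convergence):** Under (4), for all $\omega^0$ and $k$,
$$\|\omega^k-\omega^\star\|_\Phi\leq4(40\Lambda)^{3/2}\Big(1-\frac1{80\Lambda}\Big)^k\|\omega^0-\omega^\star\|_\Phi.$$

*Proof:* Let $\Sigma_k=\sum_{j\geq k}e_j$. Lemma 4, applied from $\omega^k$, gives
$$\Sigma_{k+1}=\Sigma_k-e_k\leq\Big(1-\frac1{40\Lambda}\Big)\Sigma_k.$$
Thus $\sqrt{e_j}\leq\sqrt{40\Lambda e_0}\,(1-\frac1{80\Lambda})^j$. Sum over $j\geq k$, and note that $\sqrt{e_0}\leq2\|\omega^0-\omega^\star\|_\Phi$ by Lemma 1. ■

The choice $Q=\frac14$, $a=1/(4\kappa\bar\chi)$ satisfies (4) and gives $\Lambda\leq5\kappa\bar\chi$. This proves Theorem 1(iii). Conversely, Lemmas 2 and 3 give a game with $1-\rho_{\rm r}\leq16/\Lambda$, so the gap in Theorem 4 has the right order for every pair of stepsizes satisfying (4).

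The faster rate carries over to stochastic games with geometrically growing batches, the setting of [8, Th. 3].

**Corollary 1 (Stochastic case):** Assume (4), and fix $\omega^0$. Replace $F(x^k)$ in (2) by $F(x^k)+\Delta^k$, where, for some $C>0$ and $\vartheta\in(0,1)$,
$$\mathbb E\|\Delta^k\|^2\leq C\big(1+\mathbb E\|x^k-x^\star\|^2\big)\vartheta^{2k}.$$
Then $\sup_k\bar\rho^{-2k}\,\mathbb E\|\omega^k-\omega^\star\|^2<\infty$ for every $\bar\rho>\max\{\vartheta,1-\frac1{80\Lambda}\}$.

*Proof:* Let $\phi_k=(\mathbb E\|\omega^k-\omega^\star\|_\Phi^2)^{1/2}$. The update is Lipschitz in $\Delta^k$, so for some $C'$,
$$\big(\mathbb E\|\omega^{k+1}-\mathcal T(\omega^k)\|_\Phi^2\big)^{1/2}\leq C'(1+\phi_k)\vartheta^k.$$
By Lemma 1, $\mathcal T$ is nonexpansive in $\|\cdot\|_\Phi$. Hence $1+\phi_{k+1}\leq(1+\phi_k)(1+C'\vartheta^k)$, and $(\phi_k)$ is bounded.

Choose $j$ with $4(40\Lambda)^{3/2}(1-\frac1{80\Lambda})^j\leq\bar\rho^{\,j}$. Comparing $\omega^{k+j}$ with $\mathcal T^j(\omega^k)$, and using nonexpansiveness and Theorem 4, gives $\phi_{k+j}\leq\bar\rho^{\,j}\phi_k+C''\vartheta^k$ for some $C''$. Since $\vartheta<\bar\rho$, iterating proves the claim. ■

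## VI. Extensions and Outlook

For $\chi\geq\kappa$, the contraction guarantee of [8] can be improved from order $\chi^2$ to order $\kappa^{2/3}\chi^{4/3}$, and no further. Convergence has order $\kappa\chi$. Any proof of linear convergence for (2) that relies only on one-step contractivity in a fixed norm therefore loses a factor of order $(\chi/\kappa)^{1/3}$ in the worst case.

The lower bound has three limitations. We have not computed $C_0$, so the separation is established only for large $\chi/\kappa$. The hard game has a number of constraints that grows with $\chi$, and its constraint matrix has entries of both signs; we do not know the best exponent for a fixed number of constraints or for nonnegative matrices. Finally, the bound concerns iteration (2) with constant stepsizes. Whether another primal-dual method with the same cost per step is contractive at order $\kappa\bar\chi$ is not settled here.

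## References

[1] F. Facchinei and C. Kanzow, "Generalized Nash equilibrium problems," *Ann. Oper. Res.*, vol. 175, pp. 177–211, 2010.

[2] P. Yi and L. Pavel, "An operator splitting approach for distributed generalized Nash equilibria computation," *Automatica*, vol. 102, pp. 111–121, 2019.

[3] G. Belgioioso and S. Grammatico, "Projected-gradient algorithms for generalized equilibrium seeking in aggregative games are preconditioned forward-backward methods," in *Proc. Eur. Control Conf.*, 2018, pp. 2188–2193.

[4] L. Condat, "A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms," *J. Optim. Theory Appl.*, vol. 158, pp. 460–479, 2013.

[5] B. C. Vũ, "A splitting algorithm for dual monotone inclusions involving cocoercive operators," *Adv. Comput. Math.*, vol. 38, pp. 667–681, 2013.

[6] M. Bianchi, E. Benenati, and S. Grammatico, "Linear convergence in time-varying generalized Nash equilibrium problems," in *Proc. IEEE Conf. Decis. Control*, 2023, pp. 7220–7226.

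[7] C. Dirren, M. Bianchi, P. D. Grontas, J. Lygeros, and F. Dörfler, "Contractivity and linear convergence in bilinear saddle-point problems: An operator-theoretic approach," in *Proc. AISTATS*, 2025, pp. 1954–1962.

[8] B. Franci and M. Bianchi, "Linear convergence in (stochastic) generalized Nash equilibrium problems with coupling inequality constraints," *IEEE Control Syst. Lett.*, 2026, doi: 10.1109/LCSYS.2026.3706919.

[9] J. Wang and L. Xiao, "Exploiting strong convexity from data with primal-dual first-order algorithms," in *Proc. ICML*, 2017.

[10] A. Salim, L. Condat, D. Kovalev, and P. Richtárik, "An optimal algorithm for strongly convex minimization under affine constraints," in *Proc. AISTATS*, 2022.

[11] M. Li and P. Grigas, "Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling," 2026, *arXiv:2602.23727*.

[12] L. Condat, A. Sadiev, and P. Richtárik, "A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization," 2026, *arXiv:2604.09245*.

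[13] G. Qu and N. Li, "On the exponential stability of primal-dual gradient dynamics," *IEEE Control Syst. Lett.*, vol. 3, no. 1, pp. 43–48, 2019.

[14] R. Jungers, *The Joint Spectral Radius: Theory and Applications*. Berlin, Germany: Springer, 2009.

[15] H. S. Hundal, "An alternating projection that does not converge in norm," *Nonlinear Anal.*, vol. 57, pp. 35–61, 2004.

[16] S. Banert, M. Upadhyaya, and P. Giselsson, "The Chambolle–Pock method converges weakly with $\theta>1/2$ and $\tau\sigma\|L\|^2<4/(1+2\theta)$," arXiv preprint, 2023.
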